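# Tight Regret Bounds for Combinatorial Multi-Armed Bandits on Every Action Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combinatorial multi-armed bandit, an agent repeatedly plays $K$ out of $m$ arms, sees their outcomes, and earns a known function of their means. Merlis and Mannor (2020) proved regret lower bounds for all smooth symmetric rewards, on action sets built for that purpose, and asked what happens on arbitrary action sets. For every action set $\mathcal S$, we determine the worst-case logarithmic regret over strictly monotone smooth symmetric rewards. For small gaps $\Delta$ it equals $\gamma^2(m-K+\Pi(\mathcal S))\ln T/\Delta$, up to a factor $O(\ln^2(2K))$. Here $\gamma$ is a coordinatewise Gini-smoothness, and $\Pi(\mathcal S)$ measures how close to disjoint a family of undominated actions can be. It vanishes exactly on matroids and is as large as possible on perfect matchings. We prove a parallel characterization for non-monotone rewards. We also show that, on a fixed action set, no continuous smoothness measure can determine the regret of each individual reward.

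**Keywords:** Combinatorial Multi-Armed Bandits, Lower Bounds, Gini-Weighted Smoothness, Matroids

## 1 Introduction

A Combinatorial Multi-Armed Bandit (CMAB) problem has two known ingredients. The action set lists the groups of arms that may be played together, such as the paths of a network or the matchings of a graph. The reward function turns the means of the played arms into a payoff. The means are unknown, the arms may be dependent, and the agent observes every arm it plays. Performance is measured by the regret against the best action.

Merlis and Mannor (2020) studied the role of the first ingredient only through its worst case. They fix a smooth symmetric reward and construct an *$I$-disjoint* action set, in which any two actions intersect in the same set $I$. When the partial derivatives of the reward are of constant order, their lower bound is of order $mK\ln T/\Delta$.

In applications, however, the action set is given, and it can matter a great deal. For the linear reward on a matroid, the regret is only of order $m\ln T/\Delta$. Merlis and Mannor left lower bounds for arbitrary action sets, with general rewards and arm distributions, as an open direction.

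In this work, we fix an arbitrary action set and take the worst case over rewards. We define a combinatorial quantity $\Pi(\mathcal S)\in[0,K(m-K)]$ and prove a lower bound proportional to $m-K+\Pi(\mathcal S)$ (**Theorem 1**). We then give a strategy that matches it up to a factor $O(\ln^2(2K))$, for every strictly monotone reward and any dependence between the arms (**Theorem 2**). Thus $mK$ can be improved to $m-K+\Pi(\mathcal S)$, up to logarithms, and no further. In particular, a relaxed form of the $I$-disjoint construction is the only source of regret above $m\ln T/\Delta$.

Finally, we show why a worst case over rewards is needed. An arbitrarily small smooth change of the linear reward can multiply the regret by order $K$ (**Proposition 4**).

## 2 Related Work

Chen et al. (2013) introduced CMABs with general rewards. For the linear reward, Kveton et al. (2015) proved an $O(mK\ln T/\Delta)$ upper bound and matched it on disjoint actions with perfectly correlated arms. Our lower bound also uses such correlated blocks. For monotone rewards with Gini-smoothness $\gamma_g$, Merlis and Mannor (2019) proved an upper bound with leading term $O(\gamma_g^2m\ln^2K\ln T/\Delta)$, and Liu et al. (2022) removed one factor $\ln K$. These rates depend on the action set only through $m$ and $K$. The closest lower bounds to ours are those of Merlis and Mannor (2020).

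Bounds that use the structure of the action set mostly concern the linear reward. Anantharam et al. (1987) treat all $K$-subsets, and Kveton et al. (2014) treat matroids. For independent arms, Combes et al. (2015) express the optimal regret through the program of Graves and Lai (1997) and show that it is at least of order $m-K$ on several action sets; see also Cuvelier et al. (2021) and Wagenmaker et al. (2021). Covariance-dependent bounds appear in Degenne and Perchet (2016) and Zhou et al. (2024). We know of no earlier explicit characterization that covers all action sets for general rewards. Table 1 compares the bounds.

| Action set | Previous LB | Ours, strictly monotone | Ours, all rewards |
|---|---|---|---|
| Disjoint actions | $mK$ † | $mK$ | $mK$ |
| All $K$-subsets | $m$ ‡ | $m$ | $mK$ |
| $K$ arms from one of $c\ge2$ groups | none | $m+cK^2$ | $mK$ |
| Perfect matchings of $K_{n,n}$ | $n^2$ § | $n^3$ | $n^3$ |
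| Arbitrary | none | $m-K+\Pi$ | $m-K+\overline\Pi$ |

*Table 1: Worst-case small-gap regret in units of $\gamma^2\ln T/\Delta$, ignoring constants and powers of $\ln K$. The examples assume $m\ge2K$. Our entries are both lower bounds (LB) and upper bounds. The previous general upper bound for monotone rewards is $mK$ in every row. † Kveton et al. (2015), Merlis and Mannor (2020). ‡ Anantharam et al. (1987). § Combes et al. (2015).*

We use several classical tools. The domination order on actions is due to Gale (1968). Lemma 3 uses the optimal design of Kiefer and Wolfowitz (1960), and Lemma 5 is an equilibrium statement in the spirit of Scarf (1967). Lemma 6 extends randomized pipage rounding (Ageev and Sviridenko, 2004; Chekuri et al., 2010) to arbitrary action sets. Negatively correlated rounding has been used in semi-bandits before, for example by Wen (2025). The estimate, test and fall back pattern of our strategy follows Lattimore and Szepesvári (2017).

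## 3 Preliminaries and Notations

For a vector $x$ and a set $A$, let $x_A$ be the sub-vector indexed by $A$, and let $x(A)=\sum_{i\in A}x_i$. We write $\mathbf 1_A$ for the indicator vector and $\mathrm{kl}$ for the Bernoulli KL divergence. We use the bound $\mathrm{kl}(a,b)\le5(a-b)^2$ for $b\in[1/3,2/3]$.

An *action set* $\mathcal S$ is a family of at least two $K$-subsets of $[m]$. We assume that every arm belongs to some action, since other arms can be deleted. An *instance* is any distribution $\nu$ on $[0,1]^m$. Its mean is $\mu$ and its marginal on $A$ is $\nu_A$. In round $t$, a fresh vector $X^{(t)}\sim\nu$ is drawn. The agent plays $A_t\in\mathcal S$ and sees $X_i^{(t)}$ for all $i\in A_t$.

**Definition 1.** A *reward* is a continuously differentiable function $r:[0,1]^K\to\mathbb R$ that is invariant under permutations of its arguments. It is *strictly monotone* if all its partial derivatives are positive on $[0,1]^K$.

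The symmetry is the index invariance of Merlis and Mannor (2020). The gap of an action is $\Delta_A=\max_Sr(\mu_S)-r(\mu_A)$, and $\Delta$ is the smallest positive gap. If $N_A(T)$ counts the plays of $A$, the regret is $R(T)=\sum_A\Delta_A\mathbb E[N_A(T)]$. A strategy is *consistent* if $R(T)=o(T^\alpha)$ for every instance and every $\alpha>0$.

**Lemma 1.** Suppose that $S_0$ is the unique optimal action under $\nu$ and is suboptimal under $\nu'$. Then every consistent strategy satisfies
$$\liminf_{T\to\infty}\frac1{\ln T}\sum_A\mathbb E_\nu[N_A(T)]\,D_{\rm KL}(\nu_A,\nu'_A)\ge1 .$$

*Proof.* Garivier et al. (2019) show that the sum is at least $\mathrm{kl}(\mathbb E_\nu Z,\mathbb E_{\nu'}Z)$ for every $[0,1]$-valued function $Z$ of the history. Take $Z=N_{S_0}(T)/T$. Consistency gives $\mathbb E_\nu Z\to1$ and $\mathbb E_{\nu'}Z=o(T^{\alpha-1})$ for all $\alpha>0$. Now use $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2$. ∎

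### 3.1 Smoothness and Disjointness Measures

We measure a reward by
$$\gamma=\max_{x,i}\sqrt{x_i(1-x_i)}\,|\nabla_ir(x)|,\qquad \gamma_\infty=\max_{x,i}|\nabla_ir(x)| .$$
The first is the $L_\infty$ counterpart of the $L_2$ Gini-smoothness $\gamma_g$. It satisfies $\gamma\le\gamma_\infty/2$ and $\gamma^2\le\gamma_g^2\le K\gamma^2$.

**Definition 2.** Fix a strict ranking of the arms. An action $B\ne A$ *dominates* $A$ if, for every $k\le K$, the $k$-th best arm of $B$ is ranked at least as high as the $k$-th best arm of $A$. The undominated actions form the *front* of the ranking.

**Definition 3.** For distinct actions $S_0,\dots,S_N$, the *private arms* of $S_k$ are $P_k=S_k\setminus\bigcup_{l\ne k}S_l$. The *disjointness index* of $\mathcal S$ is
$$\Pi(\mathcal S)=\max\sum_{k=1}^N|P_k|^2 ,$$
where the maximum is over $N\ge0$ and all such families that lie in the front of a single ranking. Without the restriction to a front, the maximum is denoted $\overline\Pi(\mathcal S)$.

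The sets $P_1,\dots,P_N$ are disjoint and avoid $S_0$, so $0\le\Pi\le\overline\Pi\le K(m-K)$. In an $I$-disjoint family, $P_k=S_k\setminus I$. Definition 3 lets the non-private arms overlap in any pattern and lets $\mathcal S$ contain any further actions.

## 4 Problem-Dependent Lower Bounds

A hard subfamily does not by itself make an action set hard, since other actions may explore the same arms more cheaply. The following lemma applies when the reward makes all those other actions expensive.

**Lemma 2.** Let $\theta\in(1/3,2/3)^m$. Suppose that the maximizers of $r(\theta_A)$ are exactly $S_0,\dots,S_N$, where $N\ge1$ and $P_1,\dots,P_N$ are nonempty. Suppose also that $\nabla r=(1,\dots,1)$ near each $\theta_{S_k}$. Then, for every small enough $\Delta>0$, there is an instance with minimal gap $\Delta$ on which every consistent strategy satisfies
$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac1{27\Delta}\sum_{k=1}^N|P_k|^2 .$$

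*Proof.* Let $\xi_1,\dots,\xi_N$ be independent signs with $\mathbb E\xi_k=-\alpha_k$, where $\alpha_k=3\Delta/|P_k|$. Set $X_i=\theta_i+\xi_k/3$ for $i\in P_k$, and $X_i=\theta_i$ for all other arms.

For small $\Delta$, the action $S_0$ is optimal and $S_1,\dots,S_N$ have gap exactly $\Delta$. By continuity, all other gaps exceed $N\Delta$. Hence every action satisfies
$$\Delta_A\ge\Delta\cdot|\{k\ge1:A\cap P_k\ne\emptyset\}| .\tag{1}$$

Reversing the bias of $\xi_k$ makes $S_k$ better than $S_0$. This change is invisible to actions that miss $P_k$. For the other actions, the divergence is $\alpha_k\ln\frac{1+\alpha_k}{1-\alpha_k}\le3\alpha_k^2$. By Lemma 1, the expected number of rounds that meet $P_k$ is at least $(1-o(1))|P_k|^2\ln T/(27\Delta^2)$. Sum over $k$ and apply (1). ∎

The second lemma provides the term $m-K$.

**Lemma 3.** Take any action set and the linear reward $r(x)=\sum_ix_i$. For every small enough $\Delta>0$, there is an instance with minimal gap $\Delta$ on which every consistent strategy satisfies $\liminf R(T)/\ln T\ge(m-K)/(45\Delta)$.

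The proof is in Appendix A. Together, the two lemmas lead to our lower bound.

**Theorem 1.** For every action set $\mathcal S$, there is a strictly monotone $C^\infty$ reward with the following property. For every small enough $\Delta>0$, there is an instance with minimal gap $\Delta$ on which every consistent strategy satisfies
$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac{\gamma^2\,(m-K+\Pi(\mathcal S))}{18\Delta}.$$
If monotonicity is not required, some nonconstant $C^\infty$ reward satisfies the same bound with $\overline\Pi(\mathcal S)$.

The reward does not depend on $\Delta$. Its gradient is $(1,\dots,1)$ at a point of $(1/3,2/3)^K$, so $\gamma_g^2=\Theta(K\gamma^2)$. It is therefore a reward for which the bound of Merlis and Mannor (2020), on their own action set, has order $\gamma^2mK\ln T/\Delta$ when $m\ge3K$.

*Proof.*

**Step 1: Choosing the means.** Suppose that $\Pi>0$, and take a ranking and a family $S_0,\dots,S_N$ that attain it. We may assume that $P_1,\dots,P_N$ are nonempty, since deleting an action with no private arms does not decrease the sum. Choose distinct $\theta_i\in(1/3,2/3)$, larger for better arms, and let $\rho$ be the smallest distance between two of them.

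Write $x^\downarrow$ for the decreasing rearrangement of $x$, and put $x^k=\theta_{S_k}^\downarrow$. Since $S_k$ is undominated,
$$\min_i\big((\theta_A^\downarrow)_i-x^k_i\big)\le-\rho\qquad\text{for all }A\ne S_k.\tag{2}$$

**Step 2: Building the reward.** Let $\lambda=\rho/(8K)$ and $\ell_k(x)=\sum_i(x_i-x_i^k)$. On $\mathbb R^K$, define
$$r_0(x)=\max_{0\le k\le N}\min\Big\{\ell_k(x),\ \frac\rho2+\lambda\ell_k(x)+(1-\lambda)\min_i(x_i^\downarrow-x_i^k)\Big\}.$$
Raising one coordinate by $t$ raises each order statistic by an amount in $[0,t]$. It therefore raises each expression in braces, and hence $r_0$, by an amount in $[\lambda t,t]$.

By (2), the $k$-th term of the maximum is at most $-\rho/4$ at $\theta_A$ when $A\ne S_k$. Hence $r_0=\ell_k$ near $\theta_{S_k}$, and $r_0(\theta_A)\le-\rho/4$ for all actions outside the family.

Let $r$ be the convolution of $r_0$ with a smooth radial probability density of small enough support. Then $r$ is symmetric, $\lambda\le\nabla_ir\le1$, and the assumptions of Lemma 2 hold. This gives the lower bound $\Pi/(27\Delta)$.

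For $\overline\Pi$, take any distinct means in $(1/3,2/3)$ and replace the second expression in braces by $\rho/2-\|x^\downarrow-x^k\|_\infty$. It is at most $-\rho/2$ at every $\theta_A$ with $A\ne S_k$. The same argument then applies, with $|\nabla_ir|\le1$.

**Step 3: Combining the bounds.** Use this reward or the linear one, whichever gives the larger bound. Both have $\gamma\le1/2$, and $\max\{\Pi/27,(m-K)/45\}\ge(m-K+\Pi)/72$. The same holds with $\overline\Pi$. ∎

## 5 Problem-Dependent Upper Bounds

We now show that Theorem 1 cannot be improved by more than logarithmic factors on any action set.

**Theorem 2.** There is an absolute constant $C$ with the following property. For every action set $\mathcal S$ and every strictly monotone reward $r$, some strategy satisfies, on every instance,
$$\limsup_{T\to\infty}\frac{R(T)}{\ln T}\le\frac{C\gamma^2\big(m-K+\Pi(\mathcal S)\ln^2(2K)\big)}{\Delta}+C_{r,\mathcal S},$$
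where $C_{r,\mathcal S}$ does not depend on the instance. For an arbitrary reward, the same holds with $\overline\Pi(\mathcal S)$.

The strategy knows neither $T$ nor $\Delta$, and the optimal action need not be unique. The main task is to find a cheap allocation of plays that estimates all competitive actions accurately under any dependence. We construct it here. Appendix B turns it into a strategy.

Assume that $r$ is not constant. We treat the *monotone case* (the first claim) and the *general case* (the second) together. Define $D$ by
$$\sqrt D=11\sqrt{m-K}+6\sqrt\Pi\,(1+2\log_2K),$$
with $\overline\Pi$ in the general case.

Fix $0<\eta\le\gamma^2/\gamma_\infty^2$. In the monotone case, let $\lambda=\min_{x,i}\nabla_ir(x)$, and take $\eta$ so small that $\nabla_ir(x)\le2\nabla_ir(x')$ whenever $\|x-x'\|_\infty\le\eta$. Put $\Delta_0=\lambda\eta$ in the monotone case and $\Delta_0=1$ in the general case.

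Let $\theta\in[0,1]^m$ be an estimate of $\mu$. Let $S_0$ maximize $r(\theta_A)$, and put $\delta_A=r(\theta_{S_0})-r(\theta_A)$. For $i\in S$, define
$$\sigma_i=\sqrt{\theta_i(1-\theta_i)+\eta},\qquad g_{S,i}=\begin{cases}\nabla_ir(\theta_S)&\text{in the monotone case,}\\ \gamma/\sigma_i&\text{in the general case.}\end{cases}$$
If $|x_i-\theta_i|\le\eta$, then $\sigma_i^2\le x_i(1-x_i)+2\eta$, and so
$$\sigma_i|\nabla_ir(x)|\le2\gamma.\tag{3}$$

Let $U\subseteq[m]\setminus S_0$ be a set of arms to be explored. Let $\mathcal A$ consist of the actions that meet $U$, and let $\mathcal N=\{S\in\mathcal A:\delta_S<\Delta_0\}$. Put $h_{S,i}=\sigma_ig_{S,i}\in(0,2\gamma]$ for $i\in S\cap U$, and $h_{S,i}=0$ otherwise.

For an allocation $n\in\mathbb R_+^{\mathcal A}$ and $S\in\mathcal N$, define
$$V_S(n)=\min_w\sum_{A:n_A>0}\frac1{n_A}\Big(\sum_iw_{A,i}h_{S,i}\Big)^2.\tag{4}$$
The weights $w_{A,i}$, for $i\in S\cap U$, are nonnegative, vanish unless $i\in A$ and $n_A>0$, and satisfy $\sum_Aw_{A,i}=1$. If there are no such weights, $V_S(n)=\infty$. The weight $w_{A,i}$ is the share of the estimate of arm $i$ that comes from plays of $A$.

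**Lemma 4.** Suppose that $\delta_A\ge\delta>0$ for all $A\in\mathcal A$. Then there is an allocation $n$ such that
$$\sum_An_A\delta_A\le\frac{6400\gamma^2D}\delta\qquad\text{and}\qquad V_S(n)\le\delta_S^2\quad\text{for all }S\in\mathcal N.$$

*Proof.* We may assume that $\mathcal N\ne\emptyset$. Call $n$ *affordable* if it satisfies the first inequality. For weights $p$ on actions, write $p[i]=\sum_{A\ni i}p_A$.

**Step 1: Reducing to one average.** We claim that it suffices to find, for every strictly positive probability vector $q$ on $\mathcal N$, an affordable $n$ with
$$\sum_Sq_S\sqrt{V_S(n)}/\delta_S\le1/4.\tag{5}$$

Mix the optimal weights for $n$ and $n'$ in proportions $\alpha$ and $1-\alpha$. The Cauchy–Schwarz inequality gives $V_S(n+n')\le\alpha^2V_S(n)+(1-\alpha)^2V_S(n')$. Optimizing over $\alpha$ shows that $1/V_S$ is superadditive. It is also homogeneous of degree one, so it is concave, and $\sqrt{V_S}$ is convex.

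Hence the set
$$\mathcal T=\{t\in\mathbb R^{\mathcal N}:\text{some affordable }n\text{ has }\sqrt{V_S(n)}\le\delta_St_S\text{ for all }S\}$$
is convex and upward closed. Given (5), it is nonempty. If it omitted $(1,\dots,1)$, separation would give a probability vector $q'$ with $\langle q',t\rangle\ge1$ on $\mathcal T$. The average of $q'$ and the uniform distribution would then violate (5). This proves the claim.

Fix $q$, and define a demand for each $i\in U$ by
$$b_i=\tau\sum_S\frac{q_Sh_{S,i}}{\delta_S},\qquad \tau=\frac{1600\gamma D}\delta.$$
Steps 2 and 3 concern the monotone case.

**Step 2: Meeting the demands with tied actions.** Extend $r$ to $[0,\infty)^K$ by $\bar r(x)=r(x\wedge1)+\gamma_\infty\sum_i(x_i-1)_+$. This function is continuous and symmetric, and its slope in each coordinate is at least $\lambda$. We raise the means until the demands can be met by actions that tie with $S_0$.

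**Lemma 5.** There are $u\in\mathbb R_+^m$, vanishing outside $U$, and $p\in\mathbb R_+^{\mathcal A}$ such that, for $y=\theta+u$:

1. $\bar r(y_A)\le\bar r(y_{S_0})$ for every $A\in\mathcal S$, with equality if $p_A>0$;
2. $p[i]\ge b_i$ for every $i\in U$, with equality if $u_i>0$.

Lemmas 5–7 are proved in Appendix A. Write $z_i=p[i]$. For $S\in\mathcal N$, part 1 gives $\lambda u(S)\le\delta_S<\lambda\eta$, so $u_i<\eta$ on $S$. Between $\theta_S$ and $y_S$, the slope of $\bar r$ in coordinate $i$ is thus at least $g_{S,i}/2$. Therefore
$$\sum_{i\in S}g_{S,i}u_i\le2\delta_S\qquad(S\in\mathcal N).\tag{6}$$
Moreover, $u_i<\eta$ whenever $z_i>0$. Indeed, if also $u_i>0$, then $b_i=z_i>0$, so $i$ lies in a member of $\mathcal N$.

**Step 3: Decorrelating the allocation.** Let $\mathcal M$ be the set of maximizers of $\bar r(y_A)$. It contains $S_0$ and the support of $p$. We redistribute $p$ by random exchanges between pairs of arms. When no exchange remains, the actions that are left lie in a front.

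**Lemma 6.** There are a fixed $Y\in\mathbb R_+^{\mathcal M}$ and a finitely valued random $W\in\mathbb R_+^{\mathcal M}$ such that:

1. $Y$ is supported on actions with exactly one arm outside $S_0$;
2. in every outcome, $S_0$ and the support of $W$ lie in a common front;
3. the variables $Z_i=W[i]$, $i\notin S_0$, satisfy $Y[i]+\mathbb EZ_i=z_i$, and $\mathbb E[Z_iZ_j]\le z_iz_j$ for $i\ne j$.

Delete from $Y$ and $W$ the actions outside $\mathcal A$, which affects no arm of $U$. Set $n=Y+\mathbb EW$, so that $n[i]=z_i$ on $U$.

If $n_A>0$, then $A\in\mathcal M$ and $u_i<\eta$ on $A$. Between $\theta_A$ and $y_A$, the slope of $\bar r$ in coordinate $i$ is at most $2\gamma/\sigma_i$. Below $1$ this is (3). If $y_i>1$, then $\sigma_i^2\le2\eta$, so the slope $\gamma_\infty$ obeys the same bound. Thus
$$\delta_A=\bar r(y_A)-r(\theta_A)\le2\gamma\sum_{i\in A}u_i/\sigma_i.$$
Since $z_iu_i=b_iu_i$, (6) gives
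$$\sum_An_A\delta_A\le2\gamma\sum_{i\in U}\frac{b_iu_i}{\sigma_i}=2\gamma\tau\sum_S\frac{q_S}{\delta_S}\sum_{i\in S}g_{S,i}u_i\le4\gamma\tau.\tag{7}$$
So $n$ is affordable, and $\|n\|_1\le4\gamma\tau/\delta$.

In the general case, take instead $n_S=\gamma\tau q_S/\delta_S$ on $\mathcal N$ and zero elsewhere, with $W=n$ and $Y=0$. Then $Z_i=z_i=b_i$ on $U$. Part 3 of Lemma 6 on $U$ and the cost bound (7) are immediate.

**Step 4: Bounding the variance.** For $i\in U$ with $z_i>0$, let
$$v_i=\mathbb E\big[\sqrt{Z_i}\big]/z_i,\qquad G_i=\mathbb 1\{2v_i\sqrt{Z_i}\ge1\},\qquad z_i'=Y[i]+\mathbb E[Z_iG_i].$$
We have $\mathbb E[Z_i(1-G_i)]\le z_i/2$. This is clear if $v_i=0$, and otherwise it follows from $Z_i(1-G_i)\le\sqrt{Z_i}/(2v_i)$. Hence $z_i'\ge z_i/2$.

For $S\in\mathcal N$, every $i\in S\cap U$ has $z_i\ge b_i>0$. In (4), use $w_{A,i}=(Y_A+\mathbb E[W_AG_i])/z_i'$ for $i\in A$. By the Cauchy–Schwarz inequality,
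$$V_S(n)\le\sum_AY_A\Big(\sum_{i\in A}\frac{h_{S,i}}{z_i'}\Big)^2+\mathbb E\sum_AW_A\Big(\sum_{i\in A}\frac{G_ih_{S,i}}{z_i'}\Big)^2 ,$$
where only arms of $S\cap U$ enter the sums.

The diagonal terms add up to $\sum_ih_{S,i}^2/z_i'$. The first sum has no cross terms, by part 1 of Lemma 6. In the second sum, for $i\ne j$,
$$G_iG_j\sum_{A\ni i,j}W_A\le G_iG_j\sqrt{Z_iZ_j}\le4v_iv_jZ_iZ_j .$$
Taking expectations and using part 3 gives
$$V_S(n)\le2\sum_i\frac{h_{S,i}^2}{z_i}+16\Big(\sum_ih_{S,i}v_i\Big)^2.\tag{8}$$
The disjointness index controls the last term.

**Lemma 7.** Let $W\in\mathbb R_+^{\mathcal S}$. In the monotone case, assume that $S_0$ and the support of $W$ lie in a common front. Then $\sum_{i\notin S_0}\sqrt{W[i]}\le\sqrt{D\|W\|_1}$.

By this lemma and Jensen's inequality, $\sum_iz_iv_i\le\sqrt{D\|n\|_1}\le\sqrt{4\gamma\tau D/\delta}$. Now apply (8), Jensen's inequality, and the bounds $h_{S,i}/\delta_S\le2\gamma/\delta$ and $b_i\le z_i$:
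$$\sum_S\frac{q_S\sqrt{V_S(n)}}{\delta_S}\le\Big(\frac{4\gamma}{\delta\tau}\sum_{i:z_i>0}\frac{b_i}{z_i}\Big)^{1/2}+\frac4\tau\sum_ib_iv_i\le2\sqrt{\frac{\gamma(m-K)}{\delta\tau}}+8\sqrt{\frac{\gamma D}{\delta\tau}}\le\frac14 .$$
This is (5). ∎

## 6 Relations Between Action Sets and Regret

We first evaluate the index on standard action sets, which gives the entries of Table 1.

**Proposition 3.**

1. $\Pi(\mathcal S)=0$ if and only if $\mathcal S$ is the set of bases of a matroid.
2. Let $\mathcal S^n$ be the action set that picks one action from each of $n$ disjoint copies of $\mathcal S$. If $\mathcal S$ is not a matroid, then $\Pi(\mathcal S^n)\ge n^2$.
3. If some weighting of the arms with distinct entries gives all actions the same total weight, then $\Pi=\overline\Pi$. In particular, the perfect matchings of $K_{n,n}$ have $\Pi=K(m-K)=n^2(n-1)$.
4. Split the arms into $c$ groups. If membership in $\mathcal S$ depends only on the number of arms taken from each group, then $\Pi\le(c-1)K^2$. For $K\ge2$, equality holds when the actions are the $K$-sets contained in a single group.

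*Proof.* (1) We have $\Pi=0$ exactly when every front is a single action. Gale (1968) showed that a family of $K$-sets is the set of bases of a matroid if and only if, for every ranking, one member dominates all the others.

(2) Take a ranking whose front contains two actions $A\ne B$. Use it within each copy, and rank the copies one after another. Domination is then decided copy by copy, so $A^n$ and $B^n$ are undominated. They satisfy $|A^n\setminus B^n|\ge n$.

(3) Rank the arms by weight. Domination strictly increases the total weight, so no action is dominated. For matchings, give the edge $(a,b)$ the weight $na+b$, and split $K_{n,n}$ into $n$ disjoint perfect matchings.

(4) An undominated action uses only the best $K$ arms of each group. A front therefore covers at most $cK$ arms, and $\sum_{k\ge1}|P_k|\le(c-1)K$. For equality, choose distinct weights so that the best $K$ arms of every group have the same total. ∎

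By parts 1 and 2, the worst-case regret on $\mathcal S^n$ grows linearly in $n$ for matroids and at least quadratically for every other action set. Monotonicity can also be worth a full factor $K$. When all $K$-subsets are allowed and $K$ divides $m$, we have $\Pi=0$ but $\overline\Pi=K(m-K)$.

One might hope for a formula that gives the regret of each reward on each action set in terms of its smoothness. The next example rules this out.

**Proposition 4.** Let $K$ be even, and let $m\ge2K$ be a multiple of $K$. There are an action set and a symmetric $C^\infty$ function $\phi$ such that the rewards $r_\varepsilon(x)=\sum_ix_i+\varepsilon\phi(x)$ behave as follows.

- For $\varepsilon=0$, some strategy satisfies $\limsup R(T)/\ln T\le16(m-K)/\Delta$ on every instance.
- For every $\varepsilon>0$ and every small enough $\Delta$, there is an instance with minimal gap $\Delta$ on which every consistent strategy satisfies $\liminf R(T)/\ln T\ge K(m-K)/(27\Delta)$.

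*Proof.* Use $K/2$ stages, each with $m/K$ disjoint pairs of arms. An action takes one pair from each stage.

For $\varepsilon=0$, each stage is an ordinary bandit with rewards in $[0,2]$, and its positive gaps are at least $\Delta$. Run UCB1 (Auer et al., 2002) in every stage. After rescaling, it costs at most $32\ln T/\Delta+O(1)$ per suboptimal pair, and there are at most $(m-K)/2$ such pairs.

For $\varepsilon>0$, choose distinct $\theta_i\in(1/3,2/3)$ such that every pair sums to $1$. Take $m/K$ disjoint actions $S_0,\dots,S_N$. Distinct actions have distinct sets of means. So there is a symmetric smooth $\phi$ that equals $1$ near each $\theta_{S_k}$ and $0$ near every other $\theta_A$. Apply Lemma 2, noting that $NK^2=K(m-K)$. ∎

For small $\varepsilon$, the reward $r_\varepsilon$ is strictly monotone, and it converges to the linear reward together with all derivatives. No quantity that is continuous under this convergence can determine the regret to within a factor $o(K)$. This includes all three Gini-smoothness measures of Merlis and Mannor (2020).

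Finally, some logarithmic factor in Theorem 2 is needed. Appendix C gives action sets on which the regret exceeds $\gamma^2(m-K+\overline\Pi)\ln T/\Delta$ by a factor of order $\ln K$.

## 7 Summary and Future Work

We characterized the worst-case small-gap regret of every action set up to a factor $O(\ln^2(2K))$. It is governed by $m-K+\Pi$ for strictly monotone rewards and by $m-K+\overline\Pi$ for general rewards. Several questions remain.

**The logarithmic factor.** The largest possible ratio between the regret and the bound of Theorem 1 is between $\ln K$ and $\ln^2K$ in order. We do not know its true order.

**Weakly monotone rewards.** If partial derivatives may vanish, our results place the worst case between the bounds with $\Pi$ and with $\overline\Pi$, but do not determine it.

**Finite horizons and computation.** Theorem 2 is asymptotic, $C_{r,\mathcal S}$ can be large, and the strategy enumerates the actions. We do not know whether an efficient algorithm attains the same leading term.

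## Appendix A. Technical Lemmas

**Proof of Lemma 3.** Fix any action $S_0$, and let $U=[m]\setminus S_0$ and $d=m-K$. Start from $a=\mathbf 1_U$, so that $a(A)\ge1$ for all $A\ne S_0$. Call $A$ *tight* if $a(A)=1$.

While some $i\in U$ lies in no tight action, lower $a_i$ until an action containing $i$ becomes tight. Negative values are allowed. This preserves all the inequalities and all tight actions, so eventually the tight actions cover $U$.

Among distributions $q$ on tight actions, choose one that maximizes $\sum_{i\in U}\ln q[i]$. Put $w_i=1/(d\,q[i])$ on $U$ and $w_i=0$ elsewhere. First-order optimality gives $w(A)\le1$ for tight $A$. Since $\sum_Aq_Aw(A)=1$, equality holds on the support of $q$.

For small $t>0$, use independent Bernoulli arms with means $1/2-t(a_i+w_i)$. Each $A\ne S_0$ has gap at least $t(1+w(A))$. The minimal gap is a fixed multiple of $t$ and is at least $t$. We can therefore make it equal to $\Delta$ with $t\le\Delta$.

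An action $A$ in the support of $q$ has gap $2t$. Raising each $i\in A$ by $3tw_i$ makes it better than $S_0$. Let $M_i$ be the expected number of observations of arm $i$ up to time $T$. Lemma 1 gives
$$45t^2\sum_{i\in A}M_iw_i^2\ge(1-o(1))\ln T .$$
Averaging over $q$ turns the left side into $(45t^2/d)\sum_iM_iw_i$. Since $R(T)\ge t\sum_iM_iw_i$, the claim follows. ∎

**Proof of Lemma 5.** Choose $M$ larger than every $b_i$ and every $\delta_A/\lambda$. On $[0,M]^U\times[0,M]^{\mathcal A}$, consider the continuous map
$$u_i\mapsto\operatorname{clip}\big(u_i+b_i-p[i]\big),\qquad p_A\mapsto\operatorname{clip}\big(p_A+\bar r(y_A)-r(\theta_{S_0})\big),$$
where clip is the projection onto $[0,M]$. By Brouwer's theorem it has a fixed point. There, the increment added to a coordinate can be positive only if the coordinate equals $M$, and negative only if it equals $0$.

Suppose that $p_A=M$. Then $p[i]>b_i$ on $A\cap U$, so $u$ vanishes on $A$. The increment of $p_A$ is then $-\delta_A<0$, a contradiction. Hence $p_A<M$, which gives part 1 for $A\in\mathcal A$. For the other actions, $y_A=\theta_A$ and part 1 is clear.

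Suppose that $u_i=M$. Any action $A\ni i$ then has $\bar r(y_A)\ge r(\theta_A)+\lambda M>r(\theta_{S_0})$, contrary to part 1. Hence $u_i<M$, which gives part 2. ∎

**Proof of Lemma 6.** Let $\chi_A=\mathbf 1_A-\mathbf 1_{S_0}$, and let $\mathcal C$ be the cone generated by $\{\chi_A:A\in\mathcal M\}$. Its vectors are nonnegative outside $S_0$ and nonpositive on $S_0$, so it contains no line. A *swap* is a vector $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$ with $i\ne j$. A face of $\mathcal C$ is *swap-free* if its linear span contains no swap.

*Swap-free faces lie in fronts.* Let $F$ be swap-free. Consider the vectors $c$ with $\langle c,\chi_A\rangle\le0$ for all $A\in\mathcal M$ and equality exactly when $\chi_A\in F$. They form a nonempty, relatively open subset of $F^\perp$. No functional $c_i-c_j$ vanishes identically on $F^\perp$, so some such $c$ has distinct entries. Rank the arms by $y_i$, and break ties by $c_i$.

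Let $A\in\mathcal M$ have $\chi_A\in F$, which includes $A=S_0$. Suppose that $B$ dominates $A$, and pair their arms in order of rank. Each arm of $B$ has $y$-value at least that of its partner. Since $\bar r$ is symmetric and strictly increasing and $A$ is a maximizer, all paired $y$-values are equal, and $B\in\mathcal M$. The tie-breaking rule then gives $c(B)>c(A)$, so $\langle c,\chi_B\rangle>0$. This is a contradiction, and $A$ is undominated.

*Rounding to swap-free faces.* We show that every $\zeta\in\mathcal C$ can be written as $\zeta=\mathbb E\zeta'+\sum_AY_A\chi_A$, where:

- $Y$ is as in part 1;
- $\zeta'$ takes finitely many values, each in a swap-free face;
- $\mathbb E[\zeta_i'\zeta_j']\le\zeta_i\zeta_j$ for distinct $i,j\notin S_0$.

We use induction on the dimension of the smallest face $F$ containing $\zeta$. If $F$ is swap-free, as $\{0\}$ is, take $\zeta'=\zeta$. Otherwise, let $s$ be a swap in the span of $F$. The set $\{t:\zeta+ts\in F\}$ is a closed interval other than $\mathbb R$, with $0$ in its interior. Its finite endpoints give points in proper faces of $F$.

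If the interval is bounded, move to a random endpoint, chosen so that $\mathbb Et=0$. For $i\ne j$, the function $t\mapsto(\zeta_i+ts_i)(\zeta_j+ts_j)$ is concave, because $s_is_j\le0$. Its expectation is therefore at most $\zeta_i\zeta_j$. Apply the induction hypothesis at both endpoints and average.

If the interval is unbounded, we may assume it is $[-t_0,\infty)$, after replacing $s$ by $-s$ if needed. Then $s\in F$. No cancellation occurs in a nonnegative combination of the $\chi_A$, so $s=\chi_A$ for some $A\in\mathcal M$ with $|A\setminus S_0|=1$. Add $t_0$ to $Y_A$ and apply the induction hypothesis to $\zeta-t_0s$. Outside $S_0$, the coordinates of this vector lie between $0$ and those of $\zeta$, so the bound on products is preserved.

Finally, apply this decomposition to $\zeta=\sum_Ap_A\chi_A$, which has $\zeta_i=z_i$ outside $S_0$. Write each value of $\zeta'$ as $\sum_AW_A\chi_A$, using only generators in its swap-free face. Then $W[i]=\zeta_i'$ outside $S_0$, and all three parts follow. ∎

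**Proof of Lemma 7.** We write $\Pi$ for the index of the relevant case and put $d=m-K$. By scaling, assume that $\|W\|_1=1$. For $l\ge0$, let
$$E_l=\{i\notin S_0:2^{-l-1}<W[i]\le2^{-l}\}.$$
It suffices to bound $\sum_l|E_l|2^{-l/2}$.

Draw $2^l$ actions independently from $W$. An arm of $E_l$ appears in exactly one draw with probability at least $\frac12(1-2^{-l})^{2^l-1}\ge1/6$, where $0^0=1$. So in some outcome, at least $|E_l|/6$ of these arms appear exactly once.

Remove repetitions and copies of $S_0$ from this outcome, and adjoin $S_0$. This gives a family as in Definition 3, with $N\le2^l$ and $\sum_{k\ge1}|P_k|\ge|E_l|/6$. The Cauchy–Schwarz inequality yields $|E_l|2^{-l/2}\le6\sqrt\Pi$.

We use this bound for the at most $1+2\log_2K$ indices with $d/K^2<2^l<d$. For $2^l\le d/K^2$, use $|E_l|\le2^{l+1}K$, which follows from $\sum_iW[i]=K$. These indices contribute at most $7\sqrt d$. For $2^l\ge d$, use $|E_l|\le d$. These contribute at most $4\sqrt d$. The total is at most $\sqrt D$. ∎

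## Appendix B. Proof of the Upper Bound

The strategy restarts in epochs of lengths $T_l=2^{2^l}$. Within an epoch, put
$$L=\lceil\ln T_l\rceil,\qquad\eta_0=\min\{\eta,\Delta_0/(4K\gamma_\infty)\},\qquad c_0=\lceil2/\eta_0^2\rceil .$$
It runs the following four stages, stopping if the epoch ends.

**Stage 1 (estimate).** Play every action $c_0L$ times. Let $\theta$ be the vector of empirical means, rounded to the nearest multiples of $1/L$. Define $S_0$ and $\delta_A$ as in Section 5. Let $\mathcal O=\{A:\delta_A\le L^{-1/4}\}$, and let $U$ be the set of arms in no member of $\mathcal O$. If $\mathcal N=\emptyset$, put $n=0$. Otherwise take $n$ from Lemma 4, with $\delta=\min_{A\notin\mathcal O}\delta_A$.

**Stage 2 (test the arms outside $U$).** Play every action of $\mathcal O$ for $L^2$ rounds. Test whether the new empirical mean of every $i\notin U$ is within $2L^{-1/3}$ of $\theta_i$.

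**Stage 3 (test the arms in $U$).** Run $8L+1$ batches. In each batch, play every $A\in\mathcal A$ for $\lceil1024n_A\rceil$ rounds, and let $\bar X_{A,i}$ be the resulting empirical means. For each $S\in\mathcal N$ and $s\in\{\pm1\}^{S\cap U}$, compute
$$\xi_{S,s}=\sum_A\sum_{i\in S\cap U}w_{A,i}\,s_i\,g_{S,i}(\bar X_{A,i}-\theta_i),$$
where $w$ attains $V_S(n)$. Test whether the median of every $\xi_{S,s}$ over the batches is at most $\delta_S/8$.

**Stage 4 (exploit).** Keep $\mathcal O$ if all tests pass, and keep all of $\mathcal S$ otherwise. Treat the kept actions as separate bandit arms, using fresh samples. Play each once. Then always play the one with the largest index $r(\hat\mu^A)+K\gamma_\infty\sqrt{2L/N_A}$, where $\hat\mu^A$ is the empirical mean from its $N_A$ plays in this stage.

We analyze a fixed instance as $L\to\infty$. Implicit constants may depend on the instance. Since $\|n\|_1=O(\delta^{-2})=O(L^{1/2})$, Stages 1–3 always take $O(L^2)$ rounds.

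If an optimal action is kept, Stage 4 has expected regret $O(L)$. Indeed, by Hoeffding's inequality, all its empirical means are within $\sqrt{2L/N_A}$ of the truth with probability $1-O(1/T_l)$. On this event, a suboptimal action is played at most $1+8K^2\gamma_\infty^2L/\Delta^2$ times.

*Concentration.* Suppose that $\|\theta-\mu\|_\infty\le\eta_0$. Then $\operatorname{Var}X_i\le\mu_i(1-\mu_i)\le\sigma_i^2$. Given $\theta$, the statistic $\xi_{S,s}$ has mean $\sum_is_ig_{S,i}(\mu_i-\theta_i)$. Rounds are independent, and standard deviations are subadditive within a round. Its variance is therefore at most $V_S(n)/1024\le\delta_S^2/1024$.

By Chebyshev's inequality, it deviates from its mean by more than $\delta_S/16$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-L}$.

Let $\mathcal E$ be the event that:

- $\|\theta-\mu\|_\infty\le\eta_0$;
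- all empirical means in Stage 2 are within $L^{-1/3}$ of the truth;
- every median in Stage 3 is within $\delta_S/16$ of the mean of its statistic.

Hoeffding's inequality and a union bound give $\Pr(\mathcal E^c)=O(e^{-L})$. The event $\mathcal E^c$ thus contributes $O(1)$ to the regret of the epoch.

*On $\mathcal E$, the optimal actions are kept.* Suppose that the tests pass. Then $|\mu_i-\theta_i|\le3L^{-1/3}$ outside $U$. Choosing the signs $s$ to match $\mu-\theta$ gives
$$\sum_{i\in S\cap U}g_{S,i}|\mu_i-\theta_i|\le3\delta_S/16\qquad(S\in\mathcal N).$$
Between $\theta_S$ and $\mu_S$ we have $|\nabla_ir|\le2g_{S,i}$, by the choice of $\eta$ or by (3). So every $S\notin\mathcal O$ with $\delta_S<\Delta_0$ satisfies
$$r(\mu_{S_0})-r(\mu_S)\ge\delta_S-\tfrac38\delta_S-6K\gamma_\infty L^{-1/3}.$$
This is positive for large $L$, because $\delta_S>L^{-1/4}$. If $\delta_S\ge\Delta_0$, the same difference is at least $\delta_S-2K\gamma_\infty\eta_0>0$. Hence no action outside $\mathcal O$ is optimal.

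*The regret of an epoch.* Let $\mathcal G=\{\|\theta-\mu\|_\infty\le L^{-1/3}\}$. Hoeffding's inequality gives $\Pr(\mathcal G^c)\le2m\exp(-L^{1/3}/2)$. The event $\mathcal E\cap\mathcal G^c$ therefore contributes $O(L^2)\Pr(\mathcal G^c)=o(1)$.

On $\mathcal E\cap\mathcal G$, we have $|\delta_A-\Delta_A|\le2K\gamma_\infty L^{-1/3}$. For large $L$, the set $\mathcal O$ is then exactly the set of optimal actions. The test of Stage 2 passes. Every median is at most $\delta_S/16+O(L^{-1/3})$, so the tests of Stage 3 pass as well. Stages 2 and 4 thus incur no regret.

Every gap is at most $K\gamma_\infty$. By Lemma 4, Stages 1 and 3 cost at most
$$(1+o(1))\,L\Big(8\cdot1024\cdot\frac{6400\gamma^2D}\Delta+(c_0+8)|\mathcal S|K\gamma_\infty\Big).$$

If round $T$ lies in epoch $l$, then $T\ge T_{l-1}$, so $\sum_{k\le l}\ln T_k\le4\ln T$. Summing over the epochs and using $D=O(m-K+\Pi\ln^2(2K))$, with $\overline\Pi$ in the general case, proves Theorem 2. ∎

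## Appendix C. Necessity of a Logarithmic Factor

Take a complete $4$-ary tree with levels $0,\dots,H$, and place $2^{H-l}$ arms at each node of level $l$. Every root-to-leaf path is an action with $K=2^{H+1}-1$ arms. Add one action $S^*$ made of $K$ new arms, and use the linear reward.

We first bound the index. In any family of actions, the highest private nodes of the paths have disjoint subtrees. A path whose highest private node is at level $l$ has $|P_k|^2\le4\cdot4^{H-l}$, which is four times the number of leaves below that node. The paths thus contribute at most $4\cdot4^H$, and $S^*$ contributes at most $K^2\le4\cdot4^H$. Since $m-K\le2\cdot4^H$,
$$m-K+\overline\Pi\le10\cdot4^H .$$

Now let the arms of each node share one Bernoulli$(1/2)$ variable, independently across nodes. Let the arms of $S^*$ be constant and equal to $1/2+\Delta/K$. Every path then has gap $\Delta$.

Given a path, form an alternative instance by raising the mean of its level-$l$ node by $2\Delta\,2^{l-H}/(H+1)$, for every $l$. This adds $2\Delta$ to its reward. A fixed path shares its level-$l$ node with a uniformly random path with probability $4^{-l}$. For small $\Delta$, the divergence from one play, averaged over the alternatives, is therefore at most
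$$\sum_{l=0}^H4^{-l}\cdot\frac{20\Delta^24^{l-H}}{(H+1)^2}=\frac{20\Delta^2}{(H+1)4^H}.$$
Plays of $S^*$ give no information. Averaging Lemma 1 over the alternatives shows that every consistent strategy satisfies
$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac{(H+1)4^H}{20\Delta}\ge\frac{(m-K+\overline\Pi)\log_2(K+1)}{200\Delta}.$$
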